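# Customized Coverage Instrumentation for Repeated Runs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Customized coverage instrumentation places binary probes in a function so that the coverage of chosen basic blocks can be inferred after one run. We ask how many runs such a plan can withstand if its probes are not reset, and how hard it is to plan for a given number of runs. Taking every entry-to-exit path of the control flow graph as a possible run, we show that a valid plan withstands exactly one run, exactly two, or arbitrarily many, and that the case can be identified in polynomial time. Planning for two runs is at least as hard to approximate as directed multicut, so it has no constant-factor approximation unless NP ⊆ ZPP. Planning for three or more runs has a 7/4-approximation for all graphs, nonnegative costs, and choices of desired and instrumentable blocks. With at most $q$ desired blocks, for fixed $q\ge2$, the best ratios are $q$ for two runs and $\sqrt2$ for three or more, assuming the unique games conjecture and P ≠ NP. For unlimited runs, we also prove that two problems left open by Chen et al. are APX-hard, and we improve their ratio for inferring all block coverage from arc probes from 2 to 3/2.

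**Keywords:** program coverage • set covering • approximation algorithms • directed cuts

## 1. Introduction

A *coverage probe* is a bit that is set when execution reaches a particular basic block. Probes cost time and space, so compilers instrument only some blocks and infer the coverage of others from the control flow. Whether an inference is sound depends on how often the function runs before the bits are read. After one run of an if–else statement, a set bit in one branch proves that the other branch was skipped. After two runs, it does not.

Ohmann et al. (2016) defined the *customized coverage probing problem*, in which the user specifies the blocks whose coverage is desired, the blocks that may be probed, and the probe costs. They proved it NP-hard. Michini et al. (2024) gave an exact set-covering method whose constraints come from forbidden structures called *ambiguous triangles*. Their definition of a valid plan concerns a single run.

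Chen et al. (2022), building on the dominator methods of Agrawal (1994), studied bits that accumulate over an unlimited number of runs. They minimized the number of probes in linear time when every block is both desired and instrumentable. They also gave a 2-approximation when every block is desired but probes must be placed on arcs. They left open the complexity of this arc problem, and that of the problem in which only some blocks are desired.

For probes that *count* executions (Knuth and Stevenson 1973, Ball and Larus 1994), the effect of the number of runs was examined recently. Al Mamun et al. (2026) showed that $\lfloor (n-1)/2\rfloor$ runs can be needed, and always suffice, to expose an invalid placement of arc counters in an $n$-block function when the number of calls is known.

We consider the corresponding question for customized binary probes, together with its optimization version: *how many runs can a plan withstand, and how hard is it to find a cheap plan that withstands $k$ runs?* There turn out to be only three distinct requirements, and the strictest is the easiest to approximate. Our results are as follows.

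- We characterize the plans that withstand two runs by four forbidden configurations. We also show that a plan that withstands three runs withstands any number. This second fact is a short extension of an argument of Chen et al. (2022).
- For three or more runs, we give a deterministic 7/4-approximation for the general weighted problem. When all blocks are desired and probes are placed on arcs, its ratio is 3/2, which equals the integrality gap of our formulation.
- For one or two runs, we rule out any constant ratio unless NP ⊆ ZPP.
- With at most $q$ desired blocks, for fixed $q\ge2$, we obtain ratio $q$ for two runs and $\sqrt2$ for three or more. Under the unique games conjecture (UGC), improving either constant is NP-hard.
- We prove that the two open problems mentioned above are APX-hard, even with unit costs.

Section 2 sets up the model. Section 3 gives the characterizations and the 7/4-approximation. Section 4 contains the hardness results and the algorithms that match them, and Section 5 closes with the remaining gaps.

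## 2. Problem and Background

### 2.1. Input

An instance consists of the following:

- A control flow graph $G=(V,E)$, with an entry $s$ of in-degree 0 and an exit $t$ of out-degree 0.
- A set $I\subseteq V$ of *instrumentable* nodes, with costs $c_u\ge0$.
- A set $D\subseteq V$ of *desired* nodes.

Paths may repeat nodes and may consist of a single node. The *interior* $\operatorname{int}(p)$ of a path $p$ is the set of nodes occurring in positions other than its first and last. A *run* is any $st$-path. We delete nodes that lie on no run, and we remove from $D$ nodes that lie on every run.

### 2.2. Problem Definition

A *$k$-session* is a list of $k$ runs, not necessarily distinct. It traverses a node if one of its runs does.

**Definition 1.** A set $C\subseteq I$ is a *$k$-coverage set* of $D$ if any two $k$-sessions that traverse the same nodes of $C$ also traverse the same nodes of $D$. It is a *cumulative* coverage set if this holds for every $k\ge1$.

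The *$k$-run problem* asks for a $k$-coverage set of minimum cost. Because runs may be repeated, every $(k+1)$-coverage set is a $k$-coverage set. Adding probes preserves feasibility, and feasibility can be checked separately for each $d\in D$. When optimizing, we assume that $I$ itself is feasible.

Both earlier models are special cases. Michini et al. (2024) allow several exits and assume that the exit taken is known. To represent this, join each of their exits to a new node $t$ through its own instrumentable node of cost 0, and take $k=1$.

Chen et al. (2022) allow any number of runs, including none. To represent the empty session, attach a new entry and a new exit and join them by an arc. Their *arc-probe problem* is obtained by first subdividing every arc, letting $I$ be the subdividing nodes, and letting $D$ be the original nodes. It asks for a cheapest cumulative coverage set.

For $d\in D$, let $O_d$ be the set of nodes that lie on a run avoiding $d$. Put $Z_d=V\setminus O_d$, and let $G_d$ be the subgraph induced by $O_d$. Thus, a visit to $Z_d$ proves that $d$ was executed. We use the following immediate facts:

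- We have $s,t\in O_d$ and $d\in Z_d$, and every node of $G_d$ lies on a run contained in $G_d$.
- A path that avoids $d$ and has both ends in $O_d$ is contained in $G_d$.
- If $u\in D\cap Z_d$, then $Z_u\subseteq Z_d$.

Given a set $C$ of probes, a path $p$ is *open* if $\operatorname{int}(p)\cap C=\emptyset$, and *blocked* otherwise.

### 2.3. Examples

**Example 1.** Let $G$ be the union of the runs
$$\langle s,a,a',t\rangle,\qquad \langle s,b',b,t\rangle,\qquad \langle s,a,d,b,t\rangle,$$
with $D=\{d\}$ and $C=\{a,a',b,b'\}$. A 2-session that avoids $d$ sets the probes $\{a,a'\}$, $\{b,b'\}$, or $C$. One that traverses $d$ sets $\{a,b\}$, $\{a,a',b\}$, or $\{a,b,b'\}$. Hence $C$ is a 2-coverage set. It is not a 3-coverage set, because the first two runs already set every probe.

**Example 2.** Add the arc $(b',a')$. The four runs set different pairs of probes, so $C$ is still a 1-coverage set. It is no longer a 2-coverage set, because the new run and the run through $d$ together set every probe.

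### 2.4. Previous Results on Directed Cuts

We use two problems on digraphs with node weights in $[0,\infty]$. Each asks for a minimum-weight set of nonterminal nodes whose deletion destroys certain paths.

In *directed multicut*, there are $q$ terminal pairs $(s_i,t_i)$, and all $s_it_i$-paths must be destroyed. For every fixed $\varepsilon>0$, the problem on $n$ nodes is hard to approximate within $2^{\Omega(\log^{1-\varepsilon}n)}$ unless NP ⊆ ZPP (Chuzhoy and Khanna 2009). Under the UGC, it is NP-hard to approximate within $q-\varepsilon$ for every fixed $q\ge2$ (Lee 2017). Versions of these results for arc deletion transfer by subdividing arcs.

In *linear 3-cut*, there are terminals $a,r,b$, and all $ar$-, $rb$-, and $ab$-paths must be destroyed. Bérczi et al. (2020) gave a polynomial-time $\sqrt2$-approximation and showed that, under the UGC, ratio $\sqrt2-\varepsilon$ is NP-hard.

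The UGC is due to Khot (2002), and a proof has been announced in a recent preprint (OpenAI 2026). We state it as a hypothesis wherever it is used.

## 3. Approach

### 3.1. Characterizing Coverage Sets

We begin with three runs. The witness below is that of Chen et al. (2022, Lemma 2), applied to an arbitrary set of probes.

**Theorem 1.** *For $C\subseteq I$ and $d\in D$, the following are equivalent:*

*(a) $C$ is a 3-coverage set of $\{d\}$;*

*(b) every run through $d$ traverses a node of $C\cap Z_d$;*

*(c) $C$ is a cumulative coverage set of $\{d\}$.*

**Proof.** Under (b), a session traverses $d$ exactly when it traverses a node of $C\cap Z_d$. Hence (b) implies (c), which implies (a).

Suppose that a run $p$ through $d$ misses $C\cap Z_d$. Fix a visit to $d$. Let $\alpha$ be the last node of $O_d$ before this visit, and let $\beta$ be the first after it. Choose runs $p^\alpha$ and $p^\beta$ in $G_d$ through $\alpha$ and $\beta$. Let $p'$ follow $p^\alpha$ to $\alpha$, then $p$ to $\beta$, and then $p^\beta$ to $t$. The sessions $(p^\alpha,p^\beta,p^\beta)$ and $(p^\alpha,p^\beta,p')$ set the same probes, and only the second traverses $d$. Thus (a) fails. □

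With two runs, the fact that a probe is unset can also be evidence that $d$ was executed, as in Example 1. To describe when this evidence suffices, fix $C$ and $d$, and call the strongly connected components of $G_d$ simply *components*.

Write $K\le L$ if $G_d$ has a path from component $K$ to component $L$, and $K\to L$ if it has an open one. Both relations are reflexive, and $\le$ is a partial order with least element $\{s\}$ and greatest element $\{t\}$. Write $K\to d$ if $G$ has an open path from $K$ to $d$, and define $d\to L$ likewise.

**Definition 2.** An *ambiguous configuration* consists of components $A,A',B',B$, not necessarily distinct, such that
$$A\to d\to B,\qquad A\to A',\qquad B'\to B,$$
and at least one of the following holds:
$$\text{(i) } A\le B,\qquad \text{(ii) } B\le A',\qquad \text{(iii) } B'\le A,\qquad \text{(iv) } B'\to A'.$$

Example 2 contains a configuration of type (iv).

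**Theorem 2.** *The set $C$ is a 2-coverage set of $\{d\}$ if and only if $d\in C$ or there is no ambiguous configuration.*

**Proof.** Suppose that $d\notin C$ and that a configuration exists. Fix a path witnessing each of its relations. For each of its components, also fix paths in $G_d$ from $s$ to that component and from that component to $t$. A bracketed list will denote a run that joins consecutive entries by these fixed paths and visits every node of each listed component. Consider the following sessions.

| Type | Session avoiding $d$ | Session traversing $d$ |
|---|---|---|
| (i) | $[s,A,B,t]$, $[s,A,B,t]$ | $[s,A,d,B,t]$, $[s,A,B,t]$ |
| (ii) | $[s,A,A',t]$, $[s,B,A',t]$ | $[s,A,d,B,A',t]$, $[s,B,A',t]$ |
| (iii) | $[s,B',B,t]$, $[s,B',A,t]$ | $[s,B',A,d,B,t]$, $[s,B',A,t]$ |
| (iv) | $[s,A,A',t]$, $[s,B',B,t]$ | $[s,A,d,B,t]$, $[s,B',A',t]$ |

In each row, the sets of traversed nodes differ only in $d$ and in interior nodes of open paths. Hence $C$ is not a 2-coverage set.

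Conversely, suppose that $(p^1,p^2)$ and $(q^1,q^2)$ set the same probes, that the first session avoids $d$, and that $q^1$ traverses $d$. Then $d\notin C$. Assume for a contradiction that there is no ambiguous configuration. Taking $A'=A$ and $B'=B$ shows that
$$A\to d\to B\quad\Longrightarrow\quad A\text{ and }B\text{ are incomparable}.\tag{1}$$
In particular, neither of these components is $\{s\}$ or $\{t\}$.

Let $S\subseteq O_d$ consist of $s$, $t$, and the probes set by the sessions. For each of the four runs, list its visits to $S\cup\{d\}$ in order, replace each node of $S$ by its component, and merge equal consecutive entries. Call the resulting lists $P^1,P^2,Q^1,Q^2$. Consecutive entries are related by $\to$, and the same components occur in $P^1\cup P^2$ as in $Q^1\cup Q^2$.

No list contains $d$ twice, since the entries between successive occurrences would give $d\to B\le A\to d$, contrary to (1). Each list is therefore a strictly increasing chain, or two such chains separated by $d$. Let $A,d,B$ be consecutive in $Q^1$. By (1), we may assume that $A\in P^1$ and $B\in P^2$.

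In the first case, $Q^2$ contains consecutive entries $\bar A,d,\bar B$. By (1), $\bar A$ is incomparable with $B$, so it belongs to $P^1$. Let $K$ be the larger of $A$ and $\bar A$, and let $K'$ be its successor in $P^1$. Then $K'$ occurs in $Q^1$ or $Q^2$, and it cannot occur before $d$. Thus $B\le K'$ or $\bar B\le K'$. Since $K\to d$ and $K\to K'$, this gives a configuration of type (ii).

In the second case, $Q^2$ is a chain. Let $A'$ be the successor of $A$ in $P^1$, and let $B'$ be the predecessor of $B$ in $P^2$. Every component of $Q^1$ is at most $A$ or at least $B$. Since (ii) and (iii) fail, neither $A'$ nor $B'$ occurs in $Q^1$, so both occur in $Q^2$. Since (i) fails, we cannot have $A'\le B'$, so $B'<A'$.

Since (iv) fails, $Q^2$ contains a component $W$ with $B'<W<A'$. If $W\in P^1$, then $W\le A$, which gives (iii). If $W\in P^2$, then $B\le W$, which gives (ii). Both are contradictions. □

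**Corollary 1.** *For a 1-coverage set $C$, the values of $k$ for which $C$ is a $k$-coverage set are $\{1\}$, $\{1,2\}$, or all positive integers. Each case occurs, and the cases can be distinguished in $O(|D||E|)$ time.*

**Proof.** The classification follows from Theorem 1, the examples, and the choice $C=D=I$. For each $d$, graph searches compute $O_d$ and its components and test Theorem 1(b). Four further searches find the candidates for $A$, $A'$, $B$, and $B'$. The pairs $(A,A')$ and $(B',B)$ can be chosen independently, so each of (i)–(iv) takes one more search. □

### 3.2. Set-Covering Formulation

By Theorem 1, the $k$-run problems with $k\ge3$ all coincide. We call this the *cumulative problem*. Whenever two desired nodes lie on exactly the same runs, we remove one of them from $D$, which does not affect feasibility. This is the superblock reduction of Agrawal (1994).

**Definition 3.** An *in-path* of $d\in D$ is a path from $O_d$ to $d$ with interior in $Z_d\setminus D$. An *out-path* is a path from $d$ to $O_d$ with interior in $Z_d\setminus D$. The node $d$ is *active* if it has both. For active $d$, let $R_d^-$ and $R_d^+$ be the unions of the interiors of its in-paths and out-paths, respectively.

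The next proposition shows that paths through other desired nodes of $Z_d$ can indeed be ignored.

**Proposition 1.** *A set $C\subseteq I$ is a cumulative coverage set if and only if, for every active $d$, it contains $d$, blocks all in-paths of $d$, or blocks all out-paths of $d$.*

**Proof.** If the condition fails at $d$, join an open in-path to an open out-path and extend the result to a run using paths in $G_d$. This run violates Theorem 1(b).

Now assume the condition, and let $p$ be a run through $d\in D$. Among the desired nodes of $p$ in $Z_d$, choose $u$ with $Z_u$ minimal under inclusion. No other desired node $u'$ of $p$ belongs to $Z_u$. Otherwise $Z_{u'}=Z_u$ by minimality, and $u,u'$ would lie on the same runs.

Hence the first visit of $p$ to $u$ ends an in-path of $u$, and the last visit begins an out-path. Thus $u$ is active, and $p$ traverses a node of $C\cap Z_u\subseteq C\cap Z_d$. Theorem 1 applies. □

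With $x_w=0$ for $w\notin I$ and $x(S)=\sum_{w\in S}x_w$, we obtain the formulation
$$\begin{aligned}
\min\quad&\sum_{w\in I}c_wx_w\\
\text{s.t.}\quad&x(\operatorname{int}(\pi^-))+x_d+x(\operatorname{int}(\pi^+))\ge1&& d\text{ active, with in-path }\pi^-\text{ and out-path }\pi^+,\\
&x_w\in\{0,1\}&&w\in I.
\end{aligned}\tag{CC}$$
Its constraints can be separated by shortest paths, so its linear relaxation is solvable in polynomial time.

The key property of (CC) is that each probe serves at most two desired nodes, and that these two uses are related. For $w\in R_u^+\cup\{u\}$, a *suffix from $w$* is a path from $w$ to $O_u$ with interior in $Z_u\setminus D$. Equivalently, it is a final segment of an out-path of $u$. For $w\in R_v^-\cup\{v\}$, a *prefix to $w$* is defined symmetrically.

**Lemma 1.** *Let $u$ and $v$ be active.*

*(a) If $u\ne v$, then $R_u^+\cap R_v^+=R_u^-\cap R_v^-=\emptyset$.*

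*(b) If $w\in R_u^+\cap R_v^-$, then $v\in O_u$ and $u\in O_v$. In particular, $u\ne v$.*

*(c) For such a node $w$, every visit to $w$ on an in-path of $v$ begins a subpath that is a suffix from $w$. Every visit to $w$ on an out-path of $u$ ends a subpath that is a prefix to $w$.*

**Proof.** A node $w\in R_u^+$ can reach $t$ while avoiding $u$, by a suffix followed by a path in $G_u$. Since $w\in Z_u$, every $sw$-path traverses $u$. Symmetrically, if $w\in R_v^-$, then every $wt$-path traverses $v$. In each part we prove one of the two symmetric statements.

For (a), suppose that $w\in R_u^+\cap R_v^+$. Take a path from $s$ that stops on first meeting $\{u,v\}$, say at $u$, and continue to $w$ along an out-path of $u$. This $sw$-path avoids $v$, a contradiction.

For (b), take a suffix from $w$ and continue to $t$ in $G_u$. This path traverses $v$. Its nodes before reaching $O_u$ are not desired, so $v\in O_u$.

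For (c), follow the in-path from $w$ until it first enters $O_u$. By (b), this happens no later than at $v$. All preceding nodes of this segment belong to $Z_u\setminus D$, so the segment is a suffix from $w$. □

We call a node *shared* if it belongs to some $R_u^+\cap R_v^-$. The pair $(u,v)$ is then unique.

### 3.3. Rounding

Let $x$ be feasible for the relaxation of (CC). Let $\varphi(w)$ be the minimum of $x(\operatorname{int}(p))$ over suffixes $p$ from $w$, and let $\psi(w)$ be the corresponding minimum over prefixes to $w$. The constraints say that
$$\psi(d)+x_d+\varphi(d)\ge1\qquad\text{for every active }d.\tag{2}$$

Cutting the out-paths of each $d$ at a uniform threshold $\tau_d$ and its in-paths at $1-\tau_d$ gives a 2-approximation, since a shared node has two chances to be selected. To do better, we correlate the thresholds and use Lemma 1(c) to discard redundant probes.

The randomly reflected common threshold follows the rounding of Bertsimas et al. (1999) for minimum satisfiability. The random priority between two cuts is in the spirit of Călinescu et al. (2000).

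**Algorithm 1 (Rounding Algorithm)**

*Input:* an optimal solution $x$ of the relaxation of (CC).
*Output:* a cumulative coverage set $C$.

1. Draw $\theta$ uniformly from $(0,1)$.
2. Independently for each active $d$, set $\tau_d=\theta$ or $\tau_d=1-\theta$, each with probability 1/2.
3. For each active $d$:
   - Give a *forward mark* to every $w\in R_d^+\cup\{d\}$ with $\varphi(w)<\tau_d<\varphi(w)+x_w$.
   - Give a *backward mark* to every $w\in R_d^-$ with $\psi(w)<1-\tau_d<\psi(w)+x_w$.
4. Independently choose one of the following, each with probability 1/2:
   - *Forward priority:* erase the backward mark of every shared $w\in R_u^+\cap R_v^-$ with $\tau_u<\varphi(w)$.
   - *Backward priority:* erase the forward mark of every shared $w\in R_u^+\cap R_v^-$ with $1-\tau_v<\psi(w)$.
5. Return the set $C$ of nodes that still have a mark.

We exclude the finitely many $\theta$ for which $\theta$ or $1-\theta$ is an endpoint of an interval in line 3.

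### 3.4. Proof of Rounding Algorithm Correctness

**Lemma 2.** *If $w\in R_u^+\cup\{u\}$ and $\tau_u<\varphi(w)$, then every suffix from $w$ has an interior node that receives a forward mark. If $w\in R_v^-\cup\{v\}$ and $1-\tau_v<\psi(w)$, then every prefix to $w$ has an interior node that receives a backward mark.*

**Proof.** Among the nodes of the suffix before its end, let $y$ be the last with $\varphi(y)>\tau_u$. Since $\varphi(y)>0$, the next node $z$ is not in $O_u$, so it is an interior node. Then
$$\varphi(z)<\tau_u<\varphi(y)\le x_z+\varphi(z),$$
and $z$ receives a forward mark. The second statement is symmetric. □

**Theorem 3.** *Algorithm 1 returns a cumulative coverage set with $\Pr[w\in C]\le\frac74x_w$ for every node $w$. Consequently, for every $k\ge3$, the $k$-run problem has a deterministic polynomial-time 7/4-approximation.*

**Proof.** A marked node has $x_w>0$, so $C\subseteq I$. We verify Proposition 1 for an active node $d$.

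Suppose that $1-\tau_d<\psi(d)$. By Lemma 2, each in-path of $d$ has an interior node $w$ that receives a backward mark. If this mark survives, the in-path is blocked. If it is erased, then priority is forward and $w\in R_u^+$ with $\tau_u<\varphi(w)$. By Lemma 1(c), the in-path contains a suffix from $w$. By Lemma 2, an interior node of this suffix has a forward mark, which is not erased. Thus every in-path of $d$ is blocked.

Symmetrically, if $\tau_d<\varphi(d)$, then every out-path of $d$ is blocked. In the remaining case, (2) gives
$$\varphi(d)<\tau_d\le1-\psi(d)\le\varphi(d)+x_d.$$
Endpoints are excluded, so $d$ receives a forward mark. It is not shared, so the mark survives. Hence $C$ is feasible.

Each $\tau_d$ is uniform on $(0,1)$, so each possible mark on $w$ is given with probability at most $x_w$. This proves the bound for nodes that are not shared.

Let $w\in R_u^+\cap R_v^-$ be shared. Assume that $\psi(w)\le\varphi(w)$; the other case is symmetric. Let $M^+$ and $M^-$ be the events that $w$ receives a forward and a backward mark in line 3. Let $F$ be the event that priority is forward and that $u$ and $v$ make opposite choices in line 2. Since $u\ne v$, the event $F$ has probability 1/4 conditionally on $\theta$ and the choice of $v$. It is therefore independent of $M^-$.

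On $F\cap M^-$, we have
$$\tau_u=1-\tau_v<\psi(w)+x_w\le\varphi(w)+x_w.$$
Thus either $M^+$ occurs, or $\tau_u<\varphi(w)$ and the only mark on $w$ is erased. It follows that
$$\Pr[w\in C]\le\Pr[M^+]+\Pr[M^-\setminus F]\le x_w+\tfrac34x_w.$$

Finally, only $O(|V|)$ intervals of values of $\theta$ need to be distinguished. Try one value from each, with both priorities. Membership of a node in $C$ then depends on at most two choices in line 2, so these choices can be fixed by conditional expectations. The cheapest resulting set costs at most $\frac74\sum_wc_wx_w$. □

The guarantee improves for arc probes. We need one more observation.

**Lemma 3.** *Let $d$ be active. If $z\in R_d^-\cup R_d^+$ lies on exactly the same runs as some $d'\in D$, then $d'=d$.*

**Proof.** Join an in-path and an out-path of $d$, one of which contains $z$, and extend them to a run using paths in $G_d$. The only node of $D\cap Z_d$ on this run is $d$. But the run traverses $d'$, and $d'\in Z_d$ because $z\in Z_d$. □

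**Corollary 2.** *The arc-probe problem with nonnegative costs has a deterministic polynomial-time 3/2-approximation relative to the relaxation of (CC).*

**Proof.** Let $w\in R_u^+\cap R_v^-$ be instrumentable. Its unique successor $z$ is an original node, so $z$ lies on the same runs as some node of $D$. Also $z\in Z_v$, because it follows $w$ on an in-path of $v$.

If $z\notin O_u$, then $z\in R_u^+$, and Lemma 3 shows that $z$ and $u$ lie on the same runs. This gives $u\in Z_v$, contrary to Lemma 1(b). Hence $z\in O_u$ and $\varphi(w)=0$. Symmetrically, $\psi(w)=0$.

Whenever $u$ and $v$ make opposite choices in line 2, the node $w$ now receives both marks or neither. These choices are opposite with probability 1/2, independently of $M^-$. Thus $\Pr[w\in C]\le x_w+\frac12x_w$. Derandomize as before. □

## 4. Limits of Approximation

### 4.1. At Most Two Runs

We first show that Theorem 3 does not extend to fewer runs.

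**Theorem 4.** *Let $k\in\{1,2\}$. Directed multicut with $q$ pairs reduces, preserving costs, to the $k$-run problem with $q$ desired nodes. Hence, for every fixed $\varepsilon>0$, the $k$-run problem is hard to approximate within $2^{\Omega(\log^{1-\varepsilon}|V|)}$ unless NP ⊆ ZPP.*

**Proof.** Let $H$ be a multicut instance. By attaching new terminals and giving the old ones infinite weight, we may assume that all terminals are distinct, that no arc enters any $s_i$, and that no arc leaves any $t_i$. The nonterminals of finite weight become instrumentable, at cost equal to their weight.

For $k=2$, add nodes $s,t$ and, for each $i$, nodes $a_i,d_i,b_i$ with the paths
$$\langle s,a_i,t_i,t\rangle,\qquad\langle s,s_i,b_i,t\rangle,\qquad\langle s,a_i,d_i,b_i,t\rangle.$$
Let $D=\{d_1,\dots,d_q\}$. Make $a_i,b_i,s_i,t_i$ instrumentable at cost 0, so that we may assume they belong to $C$. The nodes $d_i$ are not instrumentable.

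In an ambiguous configuration for $d_i$, we must have $A=\{a_i\}$ and $B=\{b_i\}$. Moreover, $A'$ is $\{a_i\}$ or $\{t_i\}$, and $B'$ is $\{b_i\}$ or $\{s_i\}$. None of these choices satisfies (i), (ii), or (iii). Some choice satisfies (iv) exactly when $H$ has an open $s_it_i$-path. By Theorem 2, $C$ is feasible exactly when the nonterminals of $H$ in $C$ form a multicut.

For $k=1$, instead add only the paths $\langle s,s_i,d_i,t_i,t\rangle$, with free probes on $s_i$ and $t_i$. The unique run through $d_i$ sets exactly $\{s_i,t_i\}$. Another run does so exactly when $H$ has an open $s_it_i$-path. □

For a fixed number of desired nodes, the following algorithm matches this reduction.

**Theorem 5.** *The 2-run problem with one desired node is solvable by one minimum cut computation. Hence the 2-run problem has a polynomial-time $|D|$-approximation. Under the UGC, for fixed $q\ge2$ and $\varepsilon>0$, ratio $q-\varepsilon$ is NP-hard on instances with $|D|\le q$.*

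**Proof.** Let $D=\{d\}$. It suffices to find the cheapest solution that omits $d$ and, if $d\in I$, compare it with $\{d\}$.

We build a network with *hubs* and *copies*. The hubs are a source $d^0$, a sink $d^5$, and nodes $K^1,\dots,K^4$ for every component $K$. We call $K^i$ the level-$i$ hub of each node of $K$, and we call $d^0$ and $d^5$ the level-0 and level-5 hubs of $d$. Every $u\ne d$ has five copies $u_0,\dots,u_4$.

Let $E_i$ be $E$ for odd $i$ and the reversal of $E$ for even $i$. The network has the following arcs:

- For $0\le i\le4$ and $(u,v)\in E_i$, arcs from both $u_i$ and the level-$i$ hub of $u$ to both $v_i$ and the level-$(i+1)$ hub of $v$, whenever these exist.
- The arcs $(K^i,K^{i+1})$ for $i=1,2,3$.
- For $K\le L$, the arcs $(K^1,L^4)$, $(L^2,K^4)$, and $(L^1,K^3)$.

Delete all copies of the nodes of a set $C\subseteq I\setminus\{d\}$. The surviving connections between consecutive hub levels express, in order,
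$$A\to d,\qquad A\to A',\qquad B'\to A',\qquad B'\to B,\qquad d\to B.$$
The last three kinds of arcs express (i), (ii), and (iii). By Theorem 2, $C$ is feasible exactly when its copies separate the source from the sink.

We claim that an inclusion-minimal separating set $X$ of copies contains at most one copy of each node. Suppose that $u_i,u_j\in X$ with $i<j$. By minimality, each lies on a simple source–sink path that contains no other node of $X$. Since $i\le3$, the first path shows that $u$ can be reached from $O_d$ while avoiding $d$. Since $j\ge1$, the second shows that $u$ can reach $O_d$ while avoiding $d$. Hence $u$ lies in a component $K$.

The predecessor of $u_i$ on the first path has an arc to $K^{i+1}$, and $K^j$ has an arc to the successor of $u_j$ on the second. Joining the two paths through $K^{i+1},\dots,K^j$ gives a source–sink path that avoids $X$. This contradiction proves the claim.

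Give each copy of $u\in I\setminus\{d\}$ weight $c_u$, and give all other nodes infinite weight. A finite node cut projects to a feasible set of no greater cost. By the claim, the copies of any feasible set contain a cut of no greater weight than the cost of that set. A minimum node cut therefore solves the problem.

For general $D$, take the union of the optimal solutions for the individual desired nodes. Each costs at most the overall optimum. The lower bound follows from Theorem 4 and Lee (2017). □

### 4.2. Three or More Runs with Few Desired Nodes

**Theorem 6.** *The cumulative problem has a $\sqrt2$-approximation whose running time is $3^{|D|}$ times a polynomial. Under the UGC, for every fixed $\varepsilon>0$, ratio $\sqrt2-\varepsilon$ is NP-hard even when $|D|=2$.*

**Proof.** Enumerate, for each active node, which alternative of Proposition 1 it will satisfy. Probe the nodes assigned to the first alternative, rejecting the assignment if one is not instrumentable. Let $D^-$ and $D^+$ be the nodes whose in-paths and out-paths, respectively, must be blocked.

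Form a graph $H$ with terminals $a,r,b$ from the arcs of these paths. On each out-path of a node of $D^+$, rename the first node $a$ and the last node $r$. On each in-path of a node of $D^-$, rename the first node $r$ and the last node $b$. Interior nodes keep their identities and costs, with infinite weight outside $I$. Graph searches construct $H$ in polynomial time.

Every linear 3-cut of $H$ blocks the required paths. Conversely, let $X$ block them. Any $ar$-, $rb$-, or $ab$-path in $H$ contains a path $p$ of one of these kinds with no interior terminal. It starts at $a$ or ends at $b$, and by symmetry we assume the former. Its first arc comes from an out-path of some $u\in D^+$.

By Lemma 1(a) and (c), every arc of $H$ leaving a node $w\in R_u^+$ comes from the first arc of a suffix from $w$. Thus $p$ traces a path in $G$ from $u$ that stays in $R_u^+$ until it enters $O_u$. It enters $O_u$ at the latest on its last arc, which ends an out-path of $u$ or ends at a desired node. Hence $p$ contains the interior of an out-path of $u$, and so it meets $X$.

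Each assignment therefore gives an equivalent linear 3-cut instance. Apply the algorithm of Bérczi et al. (2020) to each feasible one and keep the cheapest resulting plan.

For hardness, start with a linear 3-cut instance $H$. Delete the arcs entering $a$ and those leaving $b$, which does not change feasibility. Split $r$ into $r^-$, which keeps its entering arcs, and $r^+$, which keeps its leaving arcs. Add nodes $s,t,y,z$ and the runs
$$\langle s,a,y,r^+,t\rangle,\qquad\langle s,r^-,z,b,t\rangle.$$
Let $D=\{a,b\}$. The instrumentable nodes are the finite-weight nonterminals of $H$, with their weights, and $y,z$, with cost 0. We may assume that $y,z\in C$.

The first displayed run is the only one that avoids $b$, and the second is the only one that avoids $a$. By Theorem 1, $C$ is feasible exactly when every run through $a$ meets $C\setminus\{z\}$ and every run through $b$ meets $C\setminus\{y\}$. The displayed runs, and all runs through both $y$ and $z$, satisfy these conditions.

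The remaining runs correspond to the $ar$-, $rb$-, and $ab$-paths of $H$ without interior terminals. Each must meet $C\setminus\{y,z\}$. Thus $C$ is feasible exactly when $C\setminus\{y,z\}$ is a linear 3-cut. □

### 4.3. Unit Costs

We now settle the two complexity questions of Chen et al. (2022). The reductions start from maximum cut and maximum independent set, both of which are APX-hard on cubic graphs (Alimonti and Kann 2000).

**Theorem 7.** *The arc-probe problem is APX-hard with unit costs. The integrality gap of (CC) over arc-probe instances is exactly 3/2.*

**Proof.** Let $F$ be a simple graph with $n\ge2$ vertices and $m$ edges. Replace each edge by two opposite arcs, and add an entry $s_0$, an exit $t_0$, and arcs $(s_0,v),(v,t_0)$ for all $v\in V(F)$. Form the arc-probe instance as in Section 2.2.

For $v\in V(F)$, the set $Z_v$ consists of $v$ and the nodes subdividing its incident arcs. The nodes $s_0,t_0$ lie on the same runs, and the one retained in $D$ is inactive. By Proposition 1, a plan is feasible exactly when each $v\in V(F)$ has all its entering arcs or all its leaving arcs probed.

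Let $U$ be the set of vertices that choose their entering arcs. An arc $(u,v)$ between vertices of $F$ needs no probe exactly when $u\in U$ and $v\notin U$. The choice $U$ therefore requires
$$n+2m-|\delta_F(U)|$$
probes, where $\delta_F(U)$ is the cut defined by $U$. For cubic $F$, we have $n+2m=4n$, and a maximum cut has at least $3n/4$ edges. This is an L-reduction.

Setting $x_w=1/2$ for every $w\in I$ is feasible for the relaxation and costs $n+m$. For the complete graph, this is $n(n+1)/2$, whereas every plan costs at least $3n^2/4$. The ratio tends to 3/2, which matches Corollary 2. □

**Theorem 8.** *The cumulative problem is APX-hard even when $I=V$ and all costs are 1.*

**Proof.** Let $F$ be a simple cubic graph with $m$ edges. Orient it so that every vertex has an entering and a leaving edge. For example, join a new vertex to all its vertices, orient along an Euler tour, and delete the new vertex.

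For each edge $e$, create a path $\langle s,p_e,d_e,q_e,t\rangle$ whose three interior nodes are desired. Whenever $e$ enters a vertex and $f$ leaves it, add a path $\langle d_e,w_{ef},d_f\rangle$, and call $w_{ef}$ a *connector* of that vertex. Each vertex has exactly two connectors. Add the arc $(s,t)$ to represent the empty session.

Every $d_e$ can be entered and left through connectors, so $Z_{p_e}=\{p_e\}$ and $Z_{q_e}=\{q_e\}$. All $2m$ of these nodes must be probed. The set $Z_{d_e}$ consists of $p_e,d_e,q_e$ and the connectors adjacent to $d_e$. By Proposition 1, the remaining requirement for an edge $e$ is to probe $d_e$, or to probe all connectors involving $e$ at one of its ends.

The two connectors of a vertex together satisfy its three edges. One connector alone satisfies just one edge $e$, and can be replaced by $d_e$. Thus any plan can be converted, at no extra cost, to one that probes both connectors at each vertex of a set $U$ and probes $d_e$ for each edge that misses $U$.

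If $U$ spans $m_U$ edges, then $3|U|-m_U$ edges meet $U$, and the plan costs
$$2m+2|U|+m-(3|U|-m_U)=3m-(|U|-m_U).$$
Deleting one end of each spanned edge leaves an independent set of size at least $|U|-m_U$. Hence the optimum is $3m-\alpha(F)$, where $\alpha(F)$ is the independence number, and a plan of cost $3m-j$ yields an independent set of size at least $j$. Since $\alpha(F)\ge m/6$, this is an L-reduction. □

### 4.4. Discussion and Practical Implications

Corollary 1 lets a compiler check whether an existing single-run plan is safe to use without resetting its probes. If it is, decoding is simple: the coverage of $d$ is the logical OR of the probes in $Z_d$.

The experiments of Michini et al. (2024) all have $I=D$. Whenever $I\subseteq D$ in the original input, the cumulative problem is solvable in polynomial time. By Lemma 3, the instrumentable nodes in any constraint for an active node $d$ lie on exactly the same runs as $d$. Conversely, every such node occurs in every constraint for $d$. It is therefore optimal to take the cheapest instrumentable node from each of these disjoint classes.

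This rule is a weighted form of the algorithm of Chen et al. (2022). It also covers multiple exits, because the free exit probes of Section 2.2 can be added to $D$ without changing the optimum. The difficulty of the cumulative problem thus comes from probing locations whose own coverage is not wanted.

## 5. Conclusion

Customized coverage plans fall into three classes, according to whether they withstand one run, two runs, or all numbers of runs. Planning for one or two runs is at least as hard to approximate as directed multicut. From three runs onward, each probe serves at most two desired nodes in our formulation, and this yields a 7/4-approximation.

For an unbounded number of desired nodes, our bounds do not meet. The integrality gap of (CC) lies between 3/2 and 7/4. Assuming the UGC and P ≠ NP, the best approximation ratio for the cumulative problem lies between $\sqrt2$ and 7/4. We have not evaluated the algorithms on compiled programs.
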